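# Approximation of Gaussian lattice fields by mixtures of zero-mean decomposable models

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how closely a first-order Gaussian Markov field on a square lattice with $p$ sites can be approximated by a mixture of zero-mean decomposable graphical Gaussian models whose cliques have at most $w$ vertices. The field is assumed to have a well-conditioned precision matrix and neighbour interactions bounded away from zero. The graphs, covariance matrices and number of components in the mixture are otherwise unrestricted. For $w\leqslant p^{1/2}/18$, the best Hellinger distance is of exact order $\min(1,p^{1/2}/w^2)$. The error can therefore tend to zero if and only if $w/p^{1/4}\to\infty$, whereas a single decomposable model needs cliques of order $p^{1/2}$. The lower bound applies to posterior predictive distributions under any prior on these models, at any sample size. The matching upper bound comes from an explicit mixture built from the true field by a randomised nested dissection.

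*Some key words:* Bayesian model averaging; Decomposable graph; Gaussian Markov random field; Hellinger distance; Nested dissection; Treewidth.

## 1. Mixtures of decomposable models

### 1·1. *Introduction*

Decomposable graphical models allow computation one clique at a time, and are most useful when the cliques are small. Giudici & Green (1999) developed Bayesian averaging over such models for zero-mean Gaussian data. Their Example 3 uses a Markov field on a $4\times4$ lattice to suggest that a mixture of decomposable models can stand in for a non-decomposable one. We ask how large the cliques must be for this to remain possible as the lattice grows, measuring the error in the distribution of one observation.

The closest work concerns the posterior distribution of the graph. Fitch et al. (2014) found that, in fixed dimension, it concentrates on minimal triangulations of the true graph, and that averaging over these brings little benefit. Niu et al. (2021) proved such concentration in growing dimension. Every triangulation of the $L\times L$ lattice has a clique with more than $L$ vertices, so these results do not address averaging over smaller cliques. Approximation by one model with small cliques was studied by Chow & Liu (1968) and Beygelzimer & Rish (2003). Meilă & Jordan (2000) and Anandkumar et al. (2012) give methods for learning mixtures of trees. Ma et al. (2024) bound the error of Gaussian mixtures when the number of components, rather than their structure, is limited. We know of no earlier bound for the lattice that covers all mixtures with a given clique size.

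Our main contribution is a pair of matching bounds. Under the conditions of § 1·2, mixing reduces the necessary clique size from order $L$ to order $L^{1/2}$, and no mixture does better.

The results are stated in § 1·3. In § 2 we prove the lower bounds, and in § 3 we construct the approximating mixtures. Consequences and limitations are discussed in § 4, and two estimates used in § 3 are proved in the Appendix.

### 1·2. *Background and notation*

Let $V=\{1,\ldots,L\}^2$ and $p=L^2$. Distance between sites means $\ell_1$ distance, and sites at distance one are neighbours. The target is $P=N(0,\Sigma)$, where $K=\Sigma^{-1}$ satisfies, for some $\kappa\in(0,1)$,

$$\kappa I\preceq K\preceq\kappa^{-1}I,\qquad |K_{ij}|\geqslant\kappa\ \text{ for neighbours},\qquad K_{ij}=0\ \text{ for other } i\neq j. \tag{1}$$

The field with unit diagonal precision and partial correlations $0{\cdot}2$ satisfies (1) with $\kappa=0{\cdot}2$, for every $L$. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

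We use the graphical terminology of Lauritzen (1996). Let $\mathscr G_w$ be the set of nonsingular zero-mean Gaussian laws that are Markov with respect to some decomposable graph on $V$ whose cliques have at most $w$ vertices. The graph need bear no relation to the lattice. Let $\mathscr M_w$ be the set of all mixtures, finite or not, of members of $\mathscr G_w$.

Write $H^2(P,Q)=\int(\surd dP-\surd dQ)^2$ and $\mathrm{KL}(P,Q)=E_P\log(dP/dQ)$, and let $\mathrm{TV}$ denote total variation distance. Recall that $H^2/2\leqslant\mathrm{TV}\leqslant H$. Also, $H^2$ is jointly convex, is subadditive over products, and is at most the chi-squared divergence. By the Cauchy–Schwarz inequality,

$$|E_Q\phi-E_P\phi|\leqslant H(P,Q)\{(E_P\phi^2)^{1/2}+(E_Q\phi^2)^{1/2}\}. \tag{2}$$

Any nonzero polynomial $U$ of degree at most four in a nonsingular Gaussian vector satisfies

$$EU^4\leqslant9^4(EU^2)^2,\qquad \mathrm{pr}\{|U|\leqslant\varepsilon(EU^2)^{1/2}\}\leqslant C\varepsilon^{1/4}\quad(\varepsilon>0), \tag{3}$$

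with an absolute constant. See Janson (1997, Theorem 5.10) and Carbery & Wright (2001, Theorem 8), respectively.

For $R\subseteq V$, let $P_R=N(0,K_R^{-1})$. Under $P$, the conditional law of $X_R$ given the other variables is $P_R$, shifted by a linear function of the values at the sites adjacent to $R$. The expansion $K_R^{-1}=\kappa\sum_{n\geqslant0}(I-\kappa K_R)^n$ gives the familiar decay bound (Demko et al., 1984)

$$|(K_R^{-1})_{ij}|\leqslant\kappa^{-1}(1-\kappa^2)^{\mathrm{dist}(i,j)}. \tag{4}$$

We also need a version for blocks of variables of an inequality of Guo & Zhang (2019, Corollary 1).

**Lemma 1.** *Let $X\sim N(0,G)$ with $\kappa I\preceq G\preceq\kappa^{-1}I$. If $\phi_t$ is a square-integrable function of $X_{A_t}$ and the sets $A_t$ are disjoint, then $\operatorname{var}(\sum_t\phi_t)\leqslant\kappa^{-2}\sum_t\operatorname{var}(\phi_t)$.*

*Proof.* Write $X=G^{1/2}Y$, and let $\Pi_t$ project orthogonally on to the span of the columns of $G^{1/2}$ indexed by $A_t$. Since $G_{A_t}^{-1}\preceq\kappa^{-1}I$, we have $\sum\Pi_t\preceq\kappa^{-1}G\preceq\kappa^{-2}I$.

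On the $n$th Hermite chaos of $Y$, with $n\geqslant1$, conditional expectation given $X_{A_t}$ acts as $\Pi_t^{\otimes n}\preceq\Pi_t\otimes I^{\otimes(n-1)}$ (Janson, 1997, Ch. 4). Hence $\sum_t\|E(\psi\mid X_{A_t})\|_2^2\leqslant\kappa^{-2}\|\psi\|_2^2$ whenever $E\psi=0$. Centre the $\phi_t$, put $\psi=\sum\phi_t$, and apply the Cauchy–Schwarz inequality to $\|\psi\|_2^2=\sum_tE\{\phi_tE(\psi\mid X_{A_t})\}$. ∎

### 1·3. *Main results*

**Theorem 1.** *Assume* (1), *and let $1\leqslant w\leqslant L/18$. Then*

$$c\min\Big(1,\frac{p^{1/2}}{w^2}\Big)\leqslant\inf_{Q\in\mathscr M_w}H(P,Q)\leqslant C\min\Big(1,\frac{p^{1/2}}{w^2}\Big).$$

Since $\mathscr M_w$ increases with $w$, the best Hellinger or total variation error tends to zero as $p\to\infty$ if and only if $w/p^{1/4}\to\infty$. The next result describes the error below this threshold.

**Theorem 2.** *Assume* (1), *and let $1\leqslant w\leqslant L/18$.*

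(i) *If $Q=\alpha Q_1+(1-\alpha)Q_2$, where $\alpha\in[0,1]$, $Q_1\in\mathscr M_w$ and $Q_2$ is any distribution, then*

$$\mathrm{TV}(P,Q)\geqslant\alpha-C(w^4/p)^{1/9}.$$

(ii) *If $w\geqslant2$, then*

$$\tfrac3{32}\log(p/w^4)-C\leqslant\inf_{Q\in\mathscr M_w}\mathrm{KL}(P,Q)\leqslant\tfrac12\log p+C.$$

Thus, for fixed $\varepsilon>0$ and $2\leqslant w\leqslant p^{1/4-\varepsilon}$, the best Kullback–Leibler divergence is of order $\log p$. Mixtures of trees already attain this order.

## 2. Lower bounds

### 2·1. *A rank obstruction*

We first show that every member of $\mathscr G_w$ differs from $P$ on every square whose side is a suitable multiple of $w$. Write $s_j(\cdot)$ for the $j$th largest singular value.

**Lemma 2.** *Let $N(0,\Sigma')\in\mathscr G_w$, let $B\subseteq V$ be a square of side $16w+2$, and put $\Delta_B=\Sigma_B^{-1/2}\Sigma'_B\Sigma_B^{-1/2}-I$. Then $s_w(\Delta_B)\geqslant\kappa^4$.*

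*Proof.* Let $g$ be a decomposable graph for $\Sigma'$ with cliques of size at most $w$, and let $B^\circ$ be the interior square of $B$, of side $16w$.

There is a clique $S$ such that each component of $g-S$ contains at most half of $B^\circ$. To find it, take a junction tree, allowing empty separators. Direct a link towards one of its sides if that side, excluding the separator, contains more than half of $B^\circ$. Any clique with no outgoing link will do.

By accumulating components of $g-S$, we obtain a union $A_0$ of components containing between one quarter and three quarters of $B^\circ$. Put $A=A_0\cap B$ and $A'=B\setminus A$. The Markov property gives $\Sigma'_{AA'}=\Sigma'_{AS}(\Sigma'_S)^{-1}\Sigma'_{SA'}$, so $\Sigma'_{AA'}$ has rank at most $w$.

Call a row or column of $B^\circ$ mixed if it meets both $A$ and $A'$. If fewer than $4w$ rows are mixed, then each of $A$ and $A'$ contains a whole row, and every column is mixed. We can therefore choose $2w$ parallel mixed lines, no two adjacent. In each, choose a pair of neighbours with one site in $A$ and the other in $A'$. These pairs index a $2w\times2w$ diagonal submatrix of $K_{AA'}$ whose diagonal entries have modulus at least $\kappa$.

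By the Schur complement formula, $\Omega=\Sigma_B^{-1}$ agrees with $K_B$ in the rows indexed by $B^\circ$. Thus $s_{2w}(\Omega_{AA'})\geqslant\kappa$. Since $\Omega_{AA'}=-\Sigma_A^{-1}\Sigma_{AA'}\Omega_{A'}$, it follows that $s_{2w}(\Sigma_{AA'})\geqslant\kappa^3$. Subtracting a matrix of rank at most $w$ gives

$$s_w(\Sigma'_B-\Sigma_B)\geqslant s_w(\Sigma'_{AA'}-\Sigma_{AA'})\geqslant\kappa^3.$$

The result follows because $\Sigma_B\preceq\kappa^{-1}I$. ∎

This gives the benchmark for a single model.

**Proposition.** *If $w\leqslant L/18$, every $P'\in\mathscr G_w$ satisfies $\int\surd(dP\,dP')\leqslant e^{-cL}$. On the other hand, $P\in\mathscr G_{L+1}$.*

*Proof.* We may increase $w$ to $\lfloor L/18\rfloor$. The integral is at most its value for the marginals on a square $B$ as in Lemma 2. That value is $\prod\{2(1+x)^{1/2}/(2+x)\}^{1/2}$, the product being over the eigenvalues $x$ of $\Delta_B$. Every factor is at most one, and $w$ of them are at most $e^{-c}$. For the second assertion, $K$ has bandwidth $L$ when the sites are listed row by row. ∎

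### 2·2. *A quartic statistic*

The errors $\Delta_B$ may cancel when models are mixed. We therefore use a statistic whose expectation depends on their squares.

**Lemma 3.** *For $w\leqslant L/18$ there is a polynomial $U$ of degree four such that $E_PU=0$, $E_PU^2\leqslant1$, and $E_{P'}U\geqslant\lambda$ for all $P'\in\mathscr G_w$, where $\lambda=cL/w^2$.*

*Proof.* Choose $\nu\geqslant\{L/(36w)\}^2$ disjoint squares $B$, each with $v=(16w+2)^2$ sites. Put

$$T_B=X_B^{\mathrm T}\Sigma_B^{-1}X_B-v,\qquad U_B=T_B^2-4T_B-2v.$$

Under $N(0,\Sigma')$, the variable $T_B$ has mean $\operatorname{tr}\Delta_B$ and variance $2\operatorname{tr}\{(I+\Delta_B)^2\}$. Therefore

$$EU_B=(\operatorname{tr}\Delta_B)^2+2\operatorname{tr}(\Delta_B^2).$$

This vanishes under $P$, and by Lemma 2 it is at least $2\kappa^8w$ throughout $\mathscr G_w$. Under $P$, $T_B$ is a centred $\chi^2_v$ variable, so $E_PU_B^2\leqslant Cv^2$. By Lemma 1, $U=\sum_BU_B/(Cv\nu^{1/2})$ has the stated properties for suitable $C$. ∎

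*Proof of the lower bound in Theorem* 1. Let $Q\in\mathscr M_w$ satisfy $H(P,Q)\leqslant\eta$, where $\eta>0$ is smaller than a suitable constant. It suffices to show that $\lambda\leqslant C\eta$.

Call a component $P'$ of $Q$ heavy if $E_{P'}U^2>4/\eta$. By (3) and the Paley–Zygmund inequality, a heavy component gives probability at least $c$ to the event $\mathcal E=\{U^2>1/\eta\}$. However, (3) also gives $P(\mathcal E)\leqslant C\eta^2$, and so

$$Q(\mathcal E)\leqslant2P(\mathcal E)+2H^2(P,Q)\leqslant C\eta^2.$$

The heavy components thus have total weight at most $C\eta^2$.

Delete them and renormalise, obtaining $Q'\in\mathscr M_w$ with $H(P,Q')\leqslant C\eta$. By (3), $E_{Q'}U^4\leqslant C/\eta^2$. Inequality (2) with $\phi=U^2$ gives $E_{Q'}U^2\leqslant C$. A second application, with $\phi=U$, gives $\lambda\leqslant E_{Q'}U\leqslant C\eta$. ∎

*Proof of the lower bounds in Theorem* 2. Every $P'\in\mathscr G_w$ has $E_{P'}U^2\geqslant\lambda^2$. By (3), every $Q_1\in\mathscr M_w$ therefore satisfies

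$$Q_1(|U|\leqslant t)\leqslant C(t/\lambda)^{1/4},$$

whereas $P(|U|>t)\leqslant t^{-2}$. Taking $t=\lambda^{1/9}$ proves (i). Taking $t=2$ and retaining only the indicator of $\{|U|\leqslant2\}$ gives

$$\mathrm{KL}(P,Q_1)\geqslant-\tfrac34\log Q_1(|U|\leqslant2)-\log2\geqslant\tfrac3{16}\log\lambda-C,$$

which is the lower bound in (ii). ∎

## 3. The proposed mixtures

### 3·1. *A mixture of stars*

The simplest construction lets one observed variable, with random loadings, carry all the dependence.

*Proof of the upper bound in Theorem* 2(ii). Fix a site, labelled $1$. Under $P$, the remaining variables have conditional law $N(\beta X_1,\Psi)$, with $\Psi\succeq\kappa I$. Put $\Lambda=\Psi-\kappa I/2$. Draw $y\sim N(0,\Lambda)$ and an independent standard Cauchy variable $\tau$. Given these, let $X_1$ have its true marginal law, and let

$$X_{V\setminus1}\mid X_1\sim N\{(\beta+e^{\tau/2}y)X_1,\ \kappa I/2\}.$$

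This is a zero-mean Gaussian model on a star, so the mixture $Q$ lies in $\mathscr M_2$.

Integrating out $y$ gives the conditional law $N\{\beta X_1,\Psi+(t-1)\Lambda\}$, where $t=e^\tau X_1^2$. If $1\leqslant t\leqslant1+1/L$, the divergence from the true conditional law to this one is at most $p(t-1)^2/4\leqslant1/4$. Given $X_1$, that range of $t$ has probability

$$\omega\geqslant cL^{-1}\{1+(\log X_1^2)^2\}^{-1}.$$

Bounding the mixture density below by the contribution from this range, and using convexity, we obtain $\mathrm{KL}(P,Q)\leqslant1/4-E\log\omega\leqslant\log L+C$. ∎

### 3·2. *Sharing a block of variables*

To make the error tend to zero, we confine the reuse of variables to small blocks in random positions. Let $R\subseteq V$, let $m$ be a positive integer, and put $h=192m$. Suppose that $R$ contains zones $W_0,\ldots,W_q$, with $q\geqslant1$, at distance at least $m$ from one another. Each $W_j$ is a disjoint union of blocks $A_{j1},\ldots,A_{jm}$, where

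$$|A_{0t}|=h,\qquad 0\leqslant|A_{jt}|\leqslant3m\quad(j\geqslant1).$$

Put $G=K_R^{-1}$ and $\xi_{jt}=G_{A_{jt}}^{-1/2}X_{A_{jt}}$, so that each $\xi_{jt}$ is standard Gaussian under $P_R$. The *sharing operation* generates $X_R$ as follows.

*Step* (a). Select one block $A_{jt_j}$ in each zone, uniformly and independently. Call $A_{0t_0}$ the hub.

*Step* (b). Draw $\xi_{0t_0}\sim N(0,I_h)$.

*Step* (c). For $j\geqslant1$, set $\xi_{jt_j}=O_j\xi_{0t_0}$, where $O_j$ consists of the first $|A_{jt_j}|$ rows of an independent uniformly distributed $h\times h$ orthogonal matrix.

*Step* (d). Draw the remaining variables from their conditional law under $P_R$, given the selected blocks.

For fixed $O_j$, all selected blocks are linear functions of the hub. After averaging over the $O_j$, the law has a density, each selected block has its correct marginal law, and the selected vectors $\xi_{jt_j}$ depend on one another only through their lengths.

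**Lemma 4.** *If $q/m\leqslant\delta\leqslant1$, the law $Q$ generated by the sharing operation satisfies $H(P_R,Q)\leqslant C\delta$. Moreover, for every event $\mathcal E$ and every $T\geqslant2$,*

$$Q(\mathcal E)\leqslant TP_R(\mathcal E)+C(\delta^2/T+T\delta^3). \tag{5}$$

The proof is in the Appendix.

### 3·3. *Splitting a region*

Fix a positive integer $r$, which will be proportional to the clique size. A *region* is a set $R$ together with a frame $J\supseteq R$. The frame is a lattice rectangle in $V$ whose sides have ratio at most three, and $R$ must contain every site of $J$ at distance more than $6r$ from $\mathbb Z^2\setminus J$.

Suppose that $2\ell^2/3<|J|\leqslant\ell^2$, where $\ell\geqslant1000r$. Orient $J$ to have $n$ columns and $n'\geqslant n$ rows. Then $0{\cdot}47\ell\leqslant n\leqslant\ell$, $n'\geqslant0{\cdot}8\ell$ and $|R|\geqslant\ell^2/3$.

Take positive integers $m\leqslant r$ and $\nu\leqslant(\ell/r)^{1/2}$. Mark $\nu$ disjoint bands of $6m$ consecutive rows, each with at least $n'/3$ rows of $J$ on either side. There is room, since $6m\nu\leqslant\ell/4\leqslant n'/3-2$. Choose one band uniformly, and number its rows $1,\ldots,6m$. We build a fence across it by two sharing operations, intersecting all blocks with $R$.

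*Posts.* For $1\leqslant j\leqslant\lfloor n/(2m)\rfloor$, the blocks of zone $j$ are the vertical segments in rows $1,\ldots,3m$ of columns $(2j-1)m+1,\ldots,2jm$. The candidate hubs are the horizontal segments in the $h$ central columns of rows $4m+1,\ldots,5m$. Perform Steps (a)–(c), and call the selected vertical segments posts.

*Rails.* Let $R'$ be $R$ without the blocks just selected. Apply the sharing operation to the deviation of $X_{R'}$ from its conditional mean, in place of drawing that deviation from $P_{R'}$. The columns of the posts divide the band into gaps, including one at each end, and each gap supplies a zone. Its blocks are the horizontal segments spanning the gap, in rows $1,\ldots,m$ for even-numbered gaps and rows $2m+1,\ldots,3m$ for odd-numbered gaps. Call the selected segments rails. The candidate hubs lie in the $h$ central columns of rows $5m+1,\ldots,6m$.

Every gap has at most $3m$ columns, and every gap between two posts has at least $m$. All candidate hubs lie in $R$, being more than $6r$ from the outside of $J$. Both operations therefore meet the conditions of § 3·2, with $q\leqslant\ell/m$. Let $Q_R$ be the resulting law of $X_R$, averaged over all the choices.

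**Lemma 5.** *If also $\nu\leqslant1/\delta$, where $\delta=\ell/m^2$, then $H^2(P_R,Q_R)\leqslant C\delta^2\nu^{-1/4}$.*

The proof is in the Appendix.

Let $D\subseteq R$ consist of the two hubs, the posts and the rails. Before intersection with $R$, the posts and rails contain a lattice path joining the left and right sides of $J$. Hence no component of $R\setminus D$ has sites both below and above the band. Let $R^-$ be the union of the components with a site below the band, and let $R^+$ be the rest of $R\setminus D$.

Frame $R^-$ by the band together with the rows below it, and $R^+$ by the band together with the rows above it. Each new frame has between $n'/3$ and $2n'/3$ rows, so its side ratio is at most three and its area is at most $2|J|/3$. Since the band has at most $6r$ rows, $R^-$ and $R^+$ are again regions. We call them the children of $R$.

### 3·4. *A hierarchical mixture*

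We now split recursively, as in nested dissection (George, 1973).

*Proof of the upper bound in Theorem* 1. Suppose first that $r^2\geqslant L$. Put $\ell_k=(2/3)^{k/2}L$. For those $k\geqslant0$ with $\ell_k\geqslant1000r$, define

$$u_k=\max(r/\ell_k,\ \ell_k/L),\qquad m_k=\lceil ru_k^{1/64}\rceil,\qquad\nu_k=\lfloor u_k^{-1/2}\rfloor.$$

Then $u_k\leqslant1$, $m_k\leqslant r$ and $\ell_k/m_k^2\leqslant u_k^{31/32}\leqslant u_k^{1/2}$. Thus $(\ell_k,m_k,\nu_k)$ satisfies the conditions of Lemma 5. Since $u_k$ is the larger of two geometric sequences bounded by one, and the number of indices is at most $C(1+\log r)$,

$$\sum_ku_k^{1/32}\leqslant C,\qquad\sum_km_k\leqslant Cr. \tag{6}$$

Start with $R=J=V$. In round $k$, split every current region whose frame has area in $(\ell_{k+1}^2,\ell_k^2]$, using $m_k$ and $\nu_k$. The construction is applied independently in each such region, to the deviation of $X_R$ from its conditional mean under $P$. Only the values on $D$ are generated, and the children are left for later rounds. After the last round, fill each remaining region from its conditional law under $P$. Call the resulting law $Q_*$.

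*The error.* Let $Q_k$ be the law obtained by stopping just before round $k$ and filling all current regions conditionally, so that $Q_0=P$. The laws $Q_k$ and $Q_{k+1}$ share the same history before round $k$. Given that history, the current regions are independent under both. The laws differ only in that, for each region split in round $k$, a shift of $P_R$ is replaced by the same shift of $Q_R$.

There are at most $3p/\ell_k^2$ such regions. By convexity, subadditivity and Lemma 5,

$$H^2(Q_k,Q_{k+1})\leqslant C\,\frac p{\ell_k^2}\,\frac{\ell_k^2}{m_k^4}\,\nu_k^{-1/4}\leqslant C\,\frac p{r^4}\,u_k^{1/16}.$$

The triangle inequality and (6) give $H(P,Q_*)\leqslant CL/r^2$.

*The cliques.* Condition on all the bands, selected blocks and orthogonal matrices. These are chosen without reference to the values of $X$, so $X$ is now a zero-mean Gaussian vector, possibly singular.

Every site adjacent to a region lies in the set $D$ of one of its ancestors. By induction, the values on the posts and rails of a region are linear functions of the values on its own hubs and those of its ancestors. Each hub is a linear function of the earlier hubs on its ancestral line, plus an independent nonsingular Gaussian vector. By (6), an ancestral line has at most $384\sum m_k\leqslant Cr$ hub sites.

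In a final region, $X_R$ is a linear function of the ancestral hubs plus an independent $P_R$ vector. The frame has a side shorter than $1000r$. In a suitable ordering, therefore, $K_R$ has bandwidth at most $1000r$, and the $P_R$ vector is a Markov chain of that order.

After the whole construction, add independent $N(0,\sigma^2)$ noise to the sites on posts and rails. The conditional Gaussian law is now nonsingular. List the hub sites first, in order of generation, and then the other sites. Assign parents as follows:

(a) for a hub site, the earlier hub sites on its ancestral line;

(b) for a site on a post or rail, the hub sites of its region and of that region's ancestors;

(c) for a site in a final region, the ancestral hub sites and up to $1000r$ immediately preceding sites of that region.

Each variable depends on its predecessors only through its parents. In the undirected graph joining every site to its parents, each parent set is complete. This graph is therefore decomposable, its cliques have at most $C_0r$ vertices for an absolute constant $C_0$, and the density factorises over it. The perturbed mixture thus belongs to $\mathscr M_w$ whenever $w\geqslant C_0r$.

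There are finitely many choices of bands and blocks. For each, the unperturbed law averaged over the orthogonal matrices has a Lebesgue density. By continuity of translation in $L^1$, the perturbed mixture converges to $Q_*$ in total variation as $\sigma\to0$.

Finally, given $w$, put $r=\lfloor w/C_0\rfloor$. If $r^2\geqslant L$, we have shown that the infimum is at most $CL/w^2$. Otherwise $L/w^2\geqslant c$, and the bound $H\leqslant\surd2$ suffices. ∎

## 4. Statistical implications

*Prediction.* Under any prior on zero-mean decomposable Gaussian models, hierarchical or not, the predictive distribution of a new observation is a mixture of such models. Theorem 2(i) applies for every dataset, with $\alpha$ the posterior probability that all cliques have at most $w$ vertices. If the predictive distribution is to approach $P$ in total variation, this probability must tend to zero whenever $w=o(p^{1/4})$.

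*Attainment.* The upper bound in Theorem 1 concerns what mixtures can represent. Our mixing distribution depends on $P$ and has nearly singular components, and we do not claim that a hyper inverse Wishart posterior attains the bound. Many components are unavoidable. By the Proposition, a mixture $Q$ of $M$ members of $\mathscr G_w$, with $w\leqslant L/18$, has $\int\surd(dP\,dQ)\leqslant M^{1/2}e^{-cL}$. The constants have not been optimised, and the theorems say nothing about lattices as small as $4\times4$.

*The zero mean.* This assumption, taken from Giudici & Green (1999), cannot be dropped. If the components may have arbitrary means, then $P$ is exactly a mixture of the independence models $N(\mu,\kappa I/2)$, with $\mu\sim N(0,\Sigma-\kappa I/2)$.

## Appendix

### *Proof of Lemma* 4

We use the second-moment method for a perturbation in a random position, as in detection problems; see Ingster & Suslina (2003) and Arias-Castro et al. (2008). The additional feature here is that every selected block has its correct marginal law, which makes the leading term nearly cancel. Note that $1/m\leqslant\delta$ and $q\leqslant m$.

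*Reduction to independent zones.* Put $W=\bigcup W_j$, so that $|W|\leqslant Cm^3$. Let $P^\circ$ make the zones independent, while retaining their marginals under $P_R$ and the conditional law of $X_{R\setminus W}$ given $X_W$. The two covariance matrices on $W$ have eigenvalues in $[\kappa,\kappa^{-1}]$, so the divergence is at most a constant times their squared Frobenius distance. By (4),

$$\mathrm{KL}(P^\circ,P_R)\leqslant Cm^6(1-\kappa^2)^{2m}\leqslant C\delta^6.$$

Let $Q^\circ$ be generated by the sharing operation with $P^\circ$ in Step (d). For fixed selected blocks, the divergence from $Q^\circ$ to $Q$ is the expected divergence between the two conditional laws used in Step (d). That conditional divergence is a constant plus a quadratic form in the selected $\xi_{jt_j}$.

These vectors have identity joint covariance matrix both under the sharing operation and under $P^\circ$. We may therefore take the expectation under $P^\circ$, where the chain rule bounds it by $\mathrm{KL}(P^\circ,P_R)$. By convexity and Pinsker's inequality,

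$$\mathrm{TV}(P^\circ,P_R)+\mathrm{TV}(Q^\circ,Q)\leqslant C\delta^3. \tag{A1}$$

*One block.* Let $\chi_k$ denote the chi-squared density with $k$ degrees of freedom, and let $\gamma=N(0,I_n)$, where $n\leqslant3m=h/64$. Given $s=|\xi_{0t_0}|^2$, the other selected vectors are independent. One of dimension $n$ has density

$$f(x,s)=\chi_{h-n}(s-|x|^2)/\chi_h(s)$$

with respect to $\gamma$; we suppress $n$ in the notation. The function $f$ integrates to one against $\gamma(dx)$ for each $s$, and against $\chi_h(s)\,ds$ for each $x$.

Stirling's formula gives $\sup_xf(x,h)\leqslant C$; compare Diaconis & Freedman (1987). By scaling, the conditional Lebesgue density given $s$ is at most $C$ times that of $N(0,sI_n/h)$. Hence, for $|s-h|\leqslant h/2$,

$$\int f(x,s)^2\gamma(dx)\leqslant C\{1-(s/h-1)^2\}^{-n/2}\leqslant Ca(s),\qquad a(s)=\exp\Big\{\frac{(s-h)^2}{64h}\Big\}. \tag{A2}$$

Let $\mathcal I=\{s:|s-h|\leqslant h/2,\ a(s)\leqslant1/\delta\}$, and put $\varepsilon=\mathrm{pr}(s\notin\mathcal I)$ for $s\sim\chi^2_h$. The standard bound $\mathrm{pr}(|s-h|>zh^{1/2})\leqslant2e^{-z^2/8}$, valid for $0\leqslant z\leqslant h^{1/2}$, gives

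$$\varepsilon\leqslant2\delta^8+2e^{-h/32}\leqslant C\delta^8,\qquad E\{a(s)^21_{\mathcal I}(s)\}\leqslant C. \tag{A3}$$

*The second moment.* Modify $Q^\circ$ by drawing the other selected vectors as independent standard Gaussians whenever $s\notin\mathcal I$. The resulting law $Q'$ has $\mathrm{TV}(Q',Q^\circ)\leqslant\varepsilon$. With $s_t=|\xi_{0t}|^2$, its density with respect to $P^\circ$ is

$$F=\frac1m\sum_{t=1}^m\prod_{j=1}^q\{1+\psi_j(s_t)\},\qquad\psi_j(s)=\frac{1_{\mathcal I}(s)}m\sum_{u=1}^m\{f(\xi_{ju},s)-1\}.$$

For fixed $s$, $\psi_j(s)$ is a centred function of $X_{W_j}$. Norms and inner products below are taken over $X_{W_j}$ under $P^\circ$. Lemma 1 and (A2) give

$$\|\psi_j(s)\|^2\leqslant Ca(s)1_{\mathcal I}(s)/m. \tag{A4}$$

Let $\bar\psi_j=\int\psi_j(s)\chi_h(s)\,ds$. Then $\bar\psi_j=m^{-1}\sum_u\{\varepsilon-\rho(\xi_{ju})\}$, where $\rho(x)=\int_{\mathcal I^c}f(x,s)\chi_h(s)\,ds$. The function $\rho$ takes values in $[0,1]$ and has mean $\varepsilon$, so Lemma 1 gives $\|\bar\psi_j\|^2\leqslant C\varepsilon/m$. Now apply Lemma 1 in zone $W_0$, with $X_{W_j}$ fixed, and integrate over $X_{W_j}$. By (A3) and (A4),

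$$E\Big\|\frac1m\sum_t\psi_j(s_t)\Big\|^2\leqslant\|\bar\psi_j\|^2+\frac CmE\|\psi_j(s_1)\|^2\leqslant C\Big(\frac\varepsilon m+\frac1{m^2}\Big). \tag{A5}$$

Independence of the zones yields

$$E_{P^\circ}F^2=\frac1{m^2}\sum_{t,t'}E\prod_{j=1}^q(1+z_{jtt'}),\qquad z_{jtt'}=\langle\psi_j(s_t),\psi_j(s_{t'})\rangle.$$

Put $Z_{tt'}=\sum_j|z_{jtt'}|$. By (A4),

$$Z_{tt'}\leqslant C\delta\{a(s_t)a(s_{t'})\}^{1/2}1_{\mathcal I}(s_t)1_{\mathcal I}(s_{t'}).$$

Thus $Z_{tt'}\leqslant C$ by the definition of $\mathcal I$, and $EZ_{tt'}^2\leqslant C\delta^2$ by (A3). The first bound implies that $\prod_j(1+z_{jtt'})\leqslant1+\sum_jz_{jtt'}+CZ_{tt'}^2$. The average of $Ez_{jtt'}$ over $t$ and $t'$ is the left-hand side of (A5). Consequently

$$E_{P^\circ}(F-1)^2\leqslant Cq(\varepsilon/m+1/m^2)+C\delta^2\leqslant C\delta^2. \tag{A6}$$

The Hellinger bound follows from (A1), (A3) and (A6). For $T\geqslant2$ we have $(F-T)_+\leqslant2(F-1)^2/T$, and hence $Q'(\mathcal E)\leqslant TP^\circ(\mathcal E)+C\delta^2/T$. Replacing $Q'$ by $Q$ and $P^\circ$ by $P_R$ costs at most $CT\delta^3$, which proves (5). ∎

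### *Proof of Lemma* 5

For band $b$, let $Q_b$ be the law obtained from both operations. Let $Q_b'$ be the law obtained from the first operation alone, completed by Step (d). Apply Lemma 4 to the first operation, and then to the second conditionally on the blocks and values generated by the first. This gives

$$H(P_R,Q_b)\leqslant H(P_R,Q_b')+H(Q_b',Q_b)\leqslant C\delta. \tag{A7}$$

Put $T=2\nu^{1/4}$. Use (5) with $T$ for the second operation and with $T^2$ for the first. Since $T^4\delta\leqslant16$,

$$Q_b(\mathcal E)\leqslant T^3P_R(\mathcal E)+C(\delta^2/T+T^3\delta^3)\leqslant T^3P_R(\mathcal E)+C\delta^2/T. \tag{A8}$$

Let $F_b=dQ_b/dP_R$. Only variables in band $b$ are generated other than from their conditional law under $P_R$, so $F_b$ is a function of those variables alone. Write $F_b=Y_b+Z_b$, where $Y_b=\min(F_b,T^3)$. All expectations below are under $P_R$.

Taking $\mathcal E=\{F_b>T^3\}$ in (A8) gives

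$$1-EY_b=EZ_b\leqslant\min(1,C\delta^2/T).$$

Also $(Y_b-1)^2\leqslant4T^3(F_b^{1/2}-1)^2$, so (A7) gives $\operatorname{var}(Y_b)\leqslant CT^3\delta^2$.

Let $\bar Y$ and $\bar Z$ be the averages over the $\nu$ bands, so that $dQ_R/dP_R=\bar Y+\bar Z$. The bands are disjoint, and Lemma 1 gives $\operatorname{var}(\bar Y)\leqslant CT^3\delta^2/\nu$. Therefore

$$H^2(P_R,Q_R)=E\{(\bar Y+\bar Z)^{1/2}-1\}^2\leqslant2E(\bar Y-1)^2+2E\bar Z\leqslant C\delta^2\Big(\frac{T^3}\nu+\frac1T\Big)\leqslant C\delta^2\nu^{-1/4}.\qquad∎$$
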